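# What Does a Kink Cost? AUC Consistency of Convex Losses and the Worst Case of RankSVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise ranking methods such as RankSVM replace the area under the ROC curve (AUC) by a convex loss of score differences. The known necessary and sufficient conditions for their AUC consistency do not match, and the hinge loss is known to be inconsistent by an undetermined amount. We address both problems. First, a nonnegative convex loss is consistent exactly when it is classification-calibrated and has no kink in an interval of reachable score differences. This interval is the whole line for nonincreasing losses and is bounded otherwise, so some nondifferentiable convex losses are consistent. Second, we determine the worst case of the hinge loss. The largest AUC regret of a population minimizer, over all distributions, is exactly
$$c_\star=\tfrac43\,(17-12\sqrt2)\approx0.03925 .$$
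Every scoring function has AUC regret at most $2c_\star$ plus eight times its excess hinge risk, and the term $2c_\star$ cannot be reduced.

## 1 Introduction

Bipartite ranking asks for a scoring function $f$ that places positive instances above negative ones. If $P$ and $Q$ are the two class-conditional laws, pairwise methods minimize an empirical version of
$$R(f)=\iint\phi\big(f(x)-f(x')\big)\,dP(x)\,dQ(x').$$
RankSVM uses the hinge loss $\phi(t)=(1-t)_+$ [8, 9], RankBoost uses the exponential loss [5], and one-pass AUC optimization uses the square loss [6].

In binary classification, a convex loss is consistent exactly when it is *calibrated*, meaning that $\phi'(0)$ exists and is negative [2]. This theory carries over to ranking rules that are arbitrary functions of a pair [4], but not to differences of a single score. For scoring functions, regret bounds are known for univariate losses [1, 10], and consistency is known for certain nonconvex symmetric losses [3].

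The closest results are those of Uematsu and Lee [12] and Gao and Zhou [7]. Gao and Zhou proved that calibration is necessary for a convex pairwise loss, and that it is sufficient when the loss is also differentiable and nonincreasing. Both papers showed that the hinge loss is inconsistent, although it is calibrated. This leaves a gap, which concerns in particular the *kinks* of the loss, its points of nondifferentiability.

> **Question 1: Consistency in the presence of kinks.** Which convex pairwise losses are AUC-consistent? Does every kink destroy consistency?

We show that the answer depends on the set of score differences that occur at minimizers of finite problems. Every kink in this set causes inconsistency, and kinks outside it are harmless.

Inconsistency does not say how much is lost. The hinge regret bound of [7] assumes noiseless labels, and to our knowledge the worst case under noise has not been determined.

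> **Question 2: The price of the hinge.** How much AUC can a minimizer, or a near-minimizer, of the pairwise hinge risk lose?

We find the exact answers, which are about $3.9$ and $7.8$ percentage points.

**Contributions.**

1. **A necessary and sufficient condition.** We characterize AUC consistency for all nonnegative convex losses. For nonincreasing losses, the sufficient condition of [7] is also necessary. Without monotonicity, differentiability is not necessary.
2. **The exact worst case of RankSVM.** Population minimizers of the hinge risk lose at most $c_\star$ in AUC, and an explicit distribution attains this value.
3. **A regret bound with a sharp additive term.** For every distribution, AUC regret is at most $2c_\star$ plus a multiple of the excess hinge risk.

The reduction of hinge ranking to integer scores is due to Uematsu and Lee [12]. Our examples use nonconstant subgradient selections at a kink that carries positive mass, a device used for a matrix optimization model by Su [11] and Xu [13].

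**Organization.** Section 2 sets up the problem. Section 3 characterizes consistency, and Section 4 treats the hinge loss. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 The Pairwise Ranking Model

### 2.1 Why a Kink Creates Ties

Consider three points with $P=(\frac13,\frac13,\frac13)$ and $Q=(\frac69,\frac29,\frac19)$. Their likelihood ratios are distinct, yet the scores $(0,1,1)$ minimize the hinge risk.

To see this, note that the pairs $(2,1)$ and $(3,1)$ lie on the kink, where any slope in $[-1,0]$ is a subgradient. Selecting $-\frac12$ for the first and $0$ for the second makes the subgradient of $R$ vanish. The difference between the two slopes absorbs the difference between the two likelihood ratios. The resulting tie costs $1/54$ in AUC.

### 2.2 Formulation and Assumptions

A *model* is a pair $(P,Q)$ of probability measures on a measurable space. For independent $X\sim P$ and $X'\sim Q$, let
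$$\operatorname{AUC}(f)=\Pr\big(f(X)>f(X')\big)+\tfrac12\Pr\big(f(X)=f(X')\big).$$
Define
$$\operatorname{Reg}(f)=\sup_g\operatorname{AUC}(g)-\operatorname{AUC}(f),\qquad \mathcal E(f)=R(f)-\inf_gR(g),$$
where $g$ ranges over measurable real functions. The loss is *consistent* if, in every model, $\mathcal E(f_n)\to0$ implies $\operatorname{Reg}(f_n)\to0$.

Let $p,q$ be the densities with respect to $\mu=P+Q$, and put $w(x,x')=\big(p(x)q(x')-p(x')q(x)\big)_+$. Integrating against $\mu\otimes\mu$, define
$$I(f)=\iint w\,\mathbf 1\{f(x)<f(x')\},\qquad T(f)=\iint w\,\mathbf 1\{f(x)=f(x')\},$$
$$J(f)=\iint w\,\min\{1,(f(x')-f(x))_+\}.$$
Thus $I$ and $J$ measure inversions, and $T$ measures ties. Symmetrizing the AUC over each pair gives
$$\operatorname{Reg}(f)=I(f)+\tfrac12T(f).$$
Composing $f$ with a nondecreasing map cannot decrease $I+T$.

A model is *finite and noisy* if it has finitely many points and all masses $p_i,q_i$ are positive. In such a model, $\mathbb E$ denotes averaging over $(i,j)$ with weights $p_iq_j$, and $\Delta f=f_i-f_j$. For a matrix $G$, set
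$$a_i=\sum_jG_{ij}q_j,\qquad b_i=\sum_jp_jG_{ji},\qquad e_i(G)=p_ia_i-q_ib_i .$$
We call $G$ *balanced* if $e(G)=0$. For all $f$, $G$ and $H$,
$$\sum_if_i\,e_i(G)=\mathbb E[G\,\Delta f],\qquad \|e(G)-e(H)\|_1\le2\,\mathbb E|G-H|.\tag{1}$$

**Standing assumptions.** The loss $\phi:\mathbb R\to[0,\infty)$ is convex, with one-sided derivatives $\phi'_\pm$. We use two results of Gao and Zhou [7]:

- **(GZ1)** A consistent convex loss is calibrated.
- **(GZ2)** A convex, differentiable, nonincreasing loss with $\phi'(0)<0$ is consistent.

## 3 Characterization of Consistent Convex Losses

### 3.1 The Reachable Set

For a calibrated loss, define the *reachable set*
$$\mathcal D(\phi)=\{s_i-s_j:\ s\text{ minimizes }R\text{ in some finite noisy model}\}.$$

**Theorem 1 (Shape of the reachable set).** *If $\phi$ is calibrated, then $\mathcal D(\phi)$ is an interval symmetric about zero.*

*(a) If $\phi$ is nonincreasing, then $\mathcal D(\phi)=\mathbb R$.*

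*(b) Otherwise, let $m>0$ be the smallest minimizer of $\phi$. Then $\mathcal D(\phi)$ is bounded and contains $(-2m,2m)$. It equals $(-2m,2m)$ if $\phi'_-(t)+\phi'_-(2m-t)\ge0$ for all $t\in[0,2m]$.*

### 3.2 The Consistency Criterion

**Theorem 2 (Consistency of convex losses).** *The loss $\phi$ is consistent if and only if it is calibrated and has no kink in $\mathcal D(\phi)$. If a calibrated loss has a kink in $\mathcal D(\phi)$, then some exact minimizer in a finite noisy model has positive AUC regret.*

The two theorems immediately give explicit criteria.

**Corollary 1.**

*(a) A nonincreasing convex loss is consistent if and only if it is differentiable everywhere and $\phi'(0)<0$.*

*(b) For an integrable random margin $M>0$, the loss $\phi(t)=\mathbb E_M(M-t)_+$ is consistent if and only if the law of $M$ has no atoms.*

*(c) For $c\ge1$, the nondifferentiable loss $(1-t)^2+(t-c)_+$ is consistent if and only if $c\ge2$.*

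## 4 A Worst-Case Characterization of the Hinge Loss

### 4.1 The Exact Price of Inconsistency

**Theorem 3 (Worst case of RankSVM).** *Let $\phi(t)=(1-t)_+$ and $c_\star=\frac43(17-12\sqrt2)$.*

*(a) In every model, every measurable $f$ satisfies*
$$\operatorname{Reg}(f)\le2c_\star+8\,\mathcal E(f).$$

*(b) In every model, every minimizer of $R$ satisfies $\operatorname{Reg}(f)\le c_\star$.*

*(c) There is a model with a minimizer of regret $c_\star$ and a sequence $f_n$ such that $\mathcal E(f_n)\to0$ and $\operatorname{Reg}(f_n)\to2c_\star$. Regret arbitrarily close to $c_\star$ also occurs in models whose minimizer is unique up to an additive constant.*

The factor two arises because a tie receives half credit, while an arbitrarily small perturbation can break every tie in the wrong direction.

### 4.2 An Extremal Problem for Subgradient Selections

With integer scores, the hinge subgradient is free only between adjacent levels. We encode this freedom as follows.

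A *ladder with $K\ge0$ cuts* consists first of numbers
$$0=u_0<\dots<u_{K+1},\qquad v_0>\dots>v_{K+1}=0 .$$
Here $u_k$ represents the positive mass below level $k$, and $v_k$ the negative mass at or above it. The level masses are $P_k=u_{k+1}-u_k$ and $Q_k=v_k-v_{k+1}$.

For $1\le k\le K$, the ladder also has a measurable function
$$G_k:[0,P_k]\times[0,Q_{k-1}]\to[0,1],\qquad \iint G_k=u_kv_k,$$
both of whose marginals are nonincreasing. With $G_0=G_{K+1}=0$, define
$$A_k(\sigma)=v_k\sigma+\int_0^\sigma\!\!\int G_k(\sigma',\tau)\,d\tau\,d\sigma',\qquad B_k(\tau)=u_{k+1}\tau+\int_0^\tau\!\!\int G_{k+1}(\sigma,\tau')\,d\sigma\,d\tau' .$$
These functions are concave and strictly increasing, and $A_k(P_k)=B_k(Q_k)=M_k:=u_{k+1}v_k$. The *value* of the ladder is $V=\sum_{k=0}^Kr_k$, where
$$r_k=\tfrac12P_kQ_k-\operatorname{area}\{(\sigma,\tau)\in[0,P_k]\times[0,Q_k]:A_k(\sigma)+B_k(\tau)\le M_k\}.$$
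For an exact minimizer, $r_k$ bounds the AUC lost to ties in level $k$.

**Theorem 4 (Ladder inequality).** *Every ladder satisfies $V\le c_\star\,u_{K+1}v_0$.*

## 5 Proofs

### 5.1 Lemmas for Section 2.2

**Lemma 1 (Optimality).** *Let $\phi$ be calibrated and the model finite and noisy. Minimizers exist, and $s$ is a minimizer if and only if some balanced $G$ satisfies $G_{ij}\in-\partial\phi(s_i-s_j)$ for all $i,j$. In that case, for every $f$,*
$$\mathcal E(f)=\mathbb E\big[\phi(\Delta f)-\phi(\Delta s)+G(\Delta f-\Delta s)\big].\tag{2}$$

*Proof.* We have $\phi\ge0$ and $\phi(t)\to\infty$ as $t\to-\infty$, so $R$ is coercive modulo constants. By the subdifferential sum rule, the subgradients of $R$ at $s$ are the vectors $-e(G)$ with $G_{ij}\in-\partial\phi(s_i-s_j)$. Identity (2) follows from (1). ∎

We call such a tuple $(p,q,s,G)$ an *equilibrium*. Balance is preserved when $p$ or $q$ is rescaled. Tied points can be merged by adding their masses and averaging $G$ with weights $p_iq_j$.

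**Lemma 2 (Reduction to finite models).** *Let $\Gamma$ be nondecreasing. Suppose that $(I+T)(f)\le\Gamma(\mathcal E(f))$ for all $f$ in all finite noisy models. Then, in every model, $(I+T)(f)\le\Gamma(\varepsilon)$ whenever $\mathcal E(f)<\varepsilon$. The same statement holds for $J$.*

*Proof.* Clipping $f$ to $[-n,n]$ moves each difference $\Delta$ toward zero, so the clipped loss is at most $\phi(0)+\phi(\Delta)$. By dominated convergence, clipping and then rounding to a fine grid gives finite-valued functions $f_n\to f$ with $R(f_n)\to R(f)$. Each $f_n$ is a nondecreasing function of $f$. Hence $(I+T)(f)\le(I+T)(f_n)$, and also $J(f_n)\to J(f)$. We may therefore assume that $f$ is finite-valued.

Refine its level sets to a finite partition on whose cells $p$ varies by at most $1/n$. Discard null cells and collapse each remaining cell to a point. This preserves $R(f)$ and cannot lower $\inf R$. The resulting values of $I,T,J$ converge to the original ones as $n\to\infty$.

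Finally, replace $(P,Q)$ by $((1-\gamma)P+\gamma Q,\ (1-\gamma)Q+\gamma P)$. This model is noisy, and its optimal risk is at least $(1-\gamma)^2$ times the previous one. The quantities $R(f),I,T,J$ are continuous in $\gamma$. Let $\gamma\to0$. ∎

### 5.2 Proofs for Section 3

The main tool is that an equilibrium can be perturbed without moving its scores, even when $G$ has negative entries.

**Lemma 3 (Perturbing an equilibrium).** *Let $\phi$ be calibrated, and let $(p,q,s,G)$ be an equilibrium with $s_1<\dots<s_n$.*

*(a) We have $a_1\ge\dots\ge a_n>0$ and $0<b_1\le\dots\le b_n$.*

*(b) Every matrix sufficiently close to $G$ is balanced for $q$ and some positive $p'$.*

*(c) Adjoin finitely many new scores, and extend $G$ by any selections from $-\partial\phi$. Suppose each new index $k$ has $\sum_{j\le n}G_{kj}q_j>0$ and $\sum_{i\le n}p_iG_{ik}>0$. Then the enlarged score vector is a minimizer in some finite noisy model.*

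*Proof.* (a) Monotonicity of $\partial\phi$ makes $G_{ij}$ nonincreasing in $i$ and nondecreasing in $j$. This orders the $a_i$ and the $b_i$.

Let $Z=\mathbb E G=\sum p_ia_i=\sum q_ib_i$. If $\phi$ is nonincreasing, then $G\ge0$ has positive diagonal, so $Z>0$. Otherwise $\phi$ has a minimizer $m>0$, and (1) and convexity give
$$mZ=\mathbb E[G(m-\Delta s)]\ge R(s)-\phi(m)>0.\tag{3}$$
Thus $a_1,b_n\ge Z>0$. Balance at indices $1$ and $n$ gives $b_1,a_n>0$.

(b) Balance reads $Lp=0$, where $L=\operatorname{diag}(Gq)-\operatorname{diag}(q)G^\top$. For any $G$ and $q$ we have $L^\top\mathbf 1=0$.

Suppose $L^\top h=0$, that is, $a_ih_i=\sum_jG_{ij}q_jh_j$. Subtracting consecutive equations gives
$$a_ih_i=a_{i+1}h_{i+1}+\sum_j(G_{ij}-G_{i+1,j})\,q_jh_j .$$
The coefficients on the right are nonnegative and sum to $a_i$, and $a_{i+1}>0$. So if $h$ attains its maximum at $i<n$, it also attains it at $i+1$. The same holds for the minimum. Hence $h_n$ is both the maximum and the minimum, and $h$ is constant.

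Therefore $L$ has rank $n-1$. Under a small change of $(G,q)$ the rank cannot fall, and it cannot rise because $L^\top\mathbf 1=0$. The kernel is thus a continuously varying line, and it still contains a positive vector.

(c) First give the new points zero $q$-mass. The new rows of $Lp=0$ read $a_kp_k=0$ with $a_k>0$, so the kernel is still a line. Now give them small positive $q$-mass. As in (b), there is a kernel vector $p'$ close to $(p,0)$. Its old entries are positive, and its new entries equal $q'_kb'_k/a'_k>0$. ∎

**Proof of Theorem 1.** Symmetry is clear. Take an equilibrium with $0=s_1<\dots<s_n=D$. For a new score $t\in(0,D)$, the two sums in Lemma 3(c) are at least $a_n$ and $b_1$. Hence $t\in\mathcal D(\phi)$, and $\mathcal D(\phi)$ is an interval.

(a) Choose $h>0$ with $\phi'_+(h)<0$. Let $s_i=ih$ for $1\le i\le n$, let $q$ be uniform, and take any selection $G$. Then $G\ge0$ and $G_{i,i\pm1}>0$. The Markov chain with transition rates $G_{ij}q_j$ is irreducible, and its stationary law $p>0$ makes $G$ balanced. So $(n-1)h\in\mathcal D(\phi)$ for every $n$.

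(b) Start from the one-point model with score $0$, and adjoin the scores $\pm t$ with $0<t<m$. Lemma 3(c) gives $2t\in\mathcal D(\phi)$.

For boundedness, put $g_0=-\phi'(0)$, and choose $\ell,\gamma>0$ with $\phi'_-\ge\gamma$ on $[\ell,\infty)$. We have $G_{nj}\le g_0$ for all $j$, and $G_{nj}\le-\gamma$ when $s_j\le D-\ell$. So $a_n>0$ forces $Q(s>D-\ell)>c:=\gamma/(\gamma+g_0)$. Likewise, $b_1>0$ forces $P(s<\ell)>c$. Comparison with constant scores gives
$$\phi(0)\ge R(s)\ge c^2g_0(D-2\ell),$$
which bounds $D$.

Finally, $p_i/q_i=b_i/a_i$ is nondecreasing in $i$, while $G_{i1}$ is nonincreasing. Chebyshev's association inequality gives $\sum q_iG_{i1}\ge\sum p_iG_{i1}>0$. Also $\sum q_iG_{ni}>0$. Hence $G_{i1}+G_{ni}>0$ for some $i$, and so
$$\phi'_-(s_i)+\phi'_-(D-s_i)<0 .$$
If $D\ge2m$, monotonicity of $\phi'_-$ contradicts the stated condition at $t=\min(s_i,2m)$. ∎

**Proof of Theorem 2.** By (GZ1), we may assume that $\phi$ is calibrated.

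*Step 1: a reachable kink creates a tie.* Take an equilibrium with distinct scores in which $s_k-s_l$ is a kink. Calibration gives $k\ne l$. By Lemma 3(b), we may assume that $G_{kl}$ is interior to $-\partial\phi(s_k-s_l)$.

Split $k$ into two points $k^\pm$, each with score $s_k$ and $P$-mass $p_k/2$. Copy the row and column of $k$, except that $G_{k^\pm l}=G_{kl}\pm\delta$. For small $\delta>0$, give these points the positive $Q$-masses
$$q_{k^\pm}=\frac{p_k(a_k\pm\delta q_l)}{2b_k},$$
which sum to $q_k$. All the $b_i$ and all other $a_i$ are unchanged, and $a_{k^\pm}=a_k\pm\delta q_l$. So we have an equilibrium. It ties two points with different likelihood ratios, so its regret is positive.

*Step 2: without reachable kinks, near-minimizers are nearly balanced.* If $\phi$ is nonincreasing, Theorem 1(a) and (GZ2) give consistency. Otherwise $\mathcal D(\phi)$ is a bounded interval.

Let $\psi$ equal $-\phi'$ on this interval, extended continuously by constants outside it. Then $\psi$ is nonincreasing and uniformly continuous, with modulus $\omega$. For $y\in\mathcal D(\phi)$, $z\in\mathbb R$ and $\delta>0$,
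$$\phi(z)-\phi(y)+\psi(y)(z-y)\ \ge\int_y^z(\psi(y)-\psi(t))\,dt\ \ge\ \delta\big(|\psi(z)-\psi(y)|-\omega(\delta)\big).$$
The last inequality is trivial if $|z-y|<\delta$. Otherwise, restrict the integral to points within $\delta$ of $z$.

Fix a finite noisy model with minimizer $s$, and let $\mathcal E(f)\le\varepsilon$ with $\varepsilon>0$. Taking $\delta=\sqrt\varepsilon$ and using (2) gives
$$\mathbb E|\psi(\Delta f)-\psi(\Delta s)|\le\theta:=\sqrt\varepsilon+\omega(\sqrt\varepsilon).$$
Define $a(t)=\sum_jq_j\psi(t-f_j)$ and $b(t)=\sum_ip_i\psi(f_i-t)$, which are nonincreasing and nondecreasing respectively. By (1), the numbers $e_i=p_ia(f_i)-q_ib(f_i)$ satisfy $\|e\|_1\le2\theta$. With $Z=\mathbb E\psi(\Delta s)$, every $t$ satisfies
$$Z-\theta\le\sum_{f_i\ge t}p_ia(f_i)+\sum_{f_i<t}\big(q_ib(f_i)+e_i\big)\le a(t)_++b(t)_++2\theta .$$

*Step 3: conclusion.* Suppose $Z\ge\sqrt\theta+3\theta$. Then $a_++b_+\ge\sqrt\theta$ everywhere, and $h=b_+/(a_++b_+)$ is nondecreasing. With $\mu_i=p_i+q_i$ and $\eta_i=p_i/\mu_i$,
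$$\sum_i\mu_i|\eta_i-h(f_i)|=\sum_i\frac{|p_ia(f_i)_+-q_ib(f_i)_+|}{a(f_i)_++b(f_i)_+}\le2\sqrt\theta .$$
A pair with $f_i\le f_j$ contributes $\mu_i\mu_j(\eta_i-\eta_j)_+$ to $I+T$. This is at most $\mu_i\mu_j(|\eta_i-h(f_i)|+|\eta_j-h(f_j)|)$. Hence $I+T\le8\sqrt\theta$.

If instead $Z<\sqrt\theta+3\theta$, then (3), which does not require distinct scores, gives
$$I+T\le\Pr(\Delta f\le0)\le\frac{R(f)-\phi(m)}{\phi(0)-\phi(m)}\le\frac{m(\sqrt\theta+3\theta)+\varepsilon}{\phi(0)-\phi(m)} .$$
Both bounds are independent of the model and vanish as $\varepsilon\to0$. Lemma 2 completes the proof. ∎

### 5.3 Proofs for Section 4.1

We use Theorem 4, whose proof in Section 5.4 is independent of this subsection.

**Proof of Theorem 3.** In Steps 1–3 the model is finite and noisy, $G$ is the balanced matrix of a minimizer, and $g$ is integer-valued. Since $\phi(\Delta s)=G(1-\Delta s)$, identity (2) becomes
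$$\mathcal E(g)=\mathbb E\big[(1-\Delta g)_+-G(1-\Delta g)\big].$$
Let $G^\circ$ equal $1$ where $\Delta g\le0$, equal $G$ where $\Delta g=1$, and equal $0$ where $\Delta g\ge2$. Then $\mathcal E(g)=\mathbb E[\,|G^\circ-G|\,|\Delta g-1|\,]$. Consequently,
$$\mathbb E|G^\circ-G|\le\mathcal E(g),\qquad \mathbb E\big[|G^\circ-G|\,|\Delta g|\big]\le2\mathcal E(g).\tag{4}$$

*Step 1: inversions.* Compute $a,b,e$ from $G^\circ$. Then $a_i\ge Q(g\ge g_i)>0$ and $b_j\ge P(g\le g_j)>0$. Set
$$\hat p_i=\min\Big(p_i,\frac{q_ib_i}{a_i}\Big)=p_i-\frac{(e_i)_+}{a_i},\qquad \hat q_j=\min\Big(q_j,\frac{p_ja_j}{b_j}\Big)=q_j-\frac{(e_j)_-}{b_j}.$$
If $g_i<g_j$, then $a_i\ge a_j$ and $b_i\le b_j$, so $\hat p_i\hat q_j\le p_jq_i$. Thus
$$(p_iq_j-p_jq_i)_+\le p_iq_j-\hat p_i\hat q_j\le\frac{(e_i)_+\,q_j}{a_i}+\frac{p_i\,(e_j)_-}{b_j}.$$
Summing over these pairs and using (1) and (4), we obtain
$$I(g)\le\|e\|_1\le2\mathcal E(g).\tag{5}$$

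*Step 2: constructing a ladder.* We next prove
$$(I+T)(g)\le2c_\star+8\mathcal E(g).\tag{6}$$
Put $u_k=P(g<k)$, $v_k=Q(g\ge k)$, $P_k=P(g=k)$ and $Q_k=Q(g=k)$.

Lowering all scores at least $k$ by one changes the risk by $P_kQ_{k-1}-u_kv_k$ and cannot decrease $I+T$. Repeat this operation while some such change is negative. The process stops because the range of $g$ shrinks. So it suffices to prove (6) when $g$ takes exactly the values $0,\dots,K$ and $u_kv_k\le P_kQ_{k-1}$ for $1\le k\le K$.

Let $S_k=\mathbb E[G\,\mathbf 1\{g_i=k,\ g_j=k-1\}]$ and $f^k=\mathbf 1\{g\ge k\}$. Since $G$ is balanced,
$$S_k-u_kv_k=\mathbb E[G^\circ\Delta f^k]=\mathbb E[(G^\circ-G)\Delta f^k].$$
As $\sum_k|\Delta f^k|=|\Delta g|$, (4) gives $\sum_k|S_k-u_kv_k|\le2\mathcal E(g)$.

On each block $\{g_i=k,\ g_j=k-1\}$, either raise or lower entries of $G^\circ$ within $[0,1]$ until the block has mass $u_kv_k$. This is possible because $u_kv_k\le P_kQ_{k-1}$. The resulting matrix $H$ has $\mathbb E|H-G|\le3\mathcal E(g)$.

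From now on, compute $a,b,e$ from $H$. Since $\sum_ie_i=0$, the numbers $\varepsilon_k=\sum_{g_i=k}(e_i)_-$ satisfy
$$\sum_k\varepsilon_k=\tfrac12\|e\|_1\le3\mathcal E(g).$$

Represent the rows and columns of block $k$ by intervals of lengths $p_i$ and $q_j$, ordered so that both marginals are nonincreasing. This defines $G_k$, and hence a ladder with $u_{K+1}=v_0=1$. On level $k$, the derivative $A_k'$ is the decreasing rearrangement of $a$ under $P$, and $B_k'$ is that of $b$ under $Q$.

*Step 3: ties.* Take weights $\xi_i\in[0,1]$ on level $k$, and set $\sigma=\sum\xi_ip_i$ and $\tau=\sum(1-\xi_i)q_i$. By rearrangement,
$$A_k(\sigma)+B_k(\tau)\ge\sum\xi_ip_ia_i+\sum(1-\xi_i)q_ib_i=M_k+\sum\xi_ie_i\ge M_k-\varepsilon_k.\tag{7}$$
Raise the weights from $0$ to $1$ one at a time, in increasing order of $p_i/q_i$. This traces a curve $\sigma=\sigma^*(\tau)$. If $T_k$ is the contribution of level $k$ to $T(g)$, then
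$$\int_0^{Q_k}\sigma^*(\tau)\,d\tau=\sum_{i\text{ before }j}p_iq_j+\tfrac12\sum_ip_iq_i=\tfrac12(P_kQ_k-T_k).$$
Since $A_k'\ge v_k$, inequality (7) gives $\sigma^*(\tau)\ge A_k^{-1}(M_k-B_k(\tau))-\varepsilon_k/v_k$. Integrating and using $Q_k\le v_k$ yields $T_k/2\le r_k+\varepsilon_k$.

Theorem 4 now gives $T(g)\le2c_\star+6\mathcal E(g)$. Together with (5), this proves (6).

*Step 4: real scores and general models.* For real-valued $f$, let $g=\lfloor f+U\rfloor$, where $U$ is uniform on $[0,1)$. Each $\Delta g$ takes at most two adjacent integer values and has mean $\Delta f$. The hinge is affine between adjacent integers, so $\mathcal E(g)$ has mean $\mathcal E(f)$.

Moreover, $I(g)$ has mean $J(f)$, and $(I+T)(f)\le(I+T)(g)$. Averaging (5) and (6) gives
$$J(f)\le2\mathcal E(f),\qquad (I+T)(f)\le2c_\star+8\mathcal E(f).$$
By Lemma 2, both bounds hold in every model. This proves (a). A minimizer has $J=0$, hence $I=0$, so its regret is $T/2\le c_\star$. This proves (b).

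*Step 5: sharpness.* Let $y=6-4\sqrt2$, $L=1-y$ and $\delta\in[0,1)$. Note that $\sqrt2\,y<L$. On $[0,L]^2$, define
$$N(\sigma,\tau)=(1-\delta)\,\mathbf 1\{\sigma+\tau\le\sqrt2\,y\}+\delta\,y^2/L^2,\qquad h(\sigma)=\int_0^LN(\sigma,\tau)\,d\tau .$$
Then $h$ is nonincreasing and $\int h=y^2$.

The instance space consists of two copies of $[0,L]$. On the upper copy, $P$ and $Q$ have Lebesgue densities $1$ and $y+h$. On the lower copy, they have densities $y+h$ and $1$. Both are probability measures. Let $f$ be the indicator of the upper copy.

Set $G(x,x')=N(x,x')$ when $x$ is upper and $x'$ is lower, and $G=1$ otherwise. Both marginals of the measure $G\,dP\,dQ$ have density $y+h$ on each copy. The densities of $P$ and $Q$ are bounded away from zero and infinity, so every $g$ of finite risk is integrable. Therefore
$$R(g)\ge\iint G\,\big(1-g(x)+g(x')\big)\,dP\,dQ=\iint G\,dP\,dQ=R(f).$$
Thus $f$ is a minimizer. If $\delta>0$, then $0<N<1$, and equality forces $g(x)-g(x')=1$ for almost all upper $x$ and lower $x'$. The minimizer is then unique up to a constant.

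Each copy contributes $\int_0^Lh(\sigma)(L-2\sigma)\,d\sigma$ to $T(f)$. Hence
$$\operatorname{Reg}(f)=\tfrac12T(f)=(1-\delta)\Big(y^2(1-y)-\tfrac{2\sqrt2}{3}y^3\Big)=(1-\delta)\,c_\star .$$
Finally, take $\delta=0$ and $f_n=f-\frac1n\frac{dP}{d(P+Q)}$. Then $\mathcal E(f_n)\le1/n$ and $I(f_n)\ge T(f)=2c_\star$. Together with (a), this proves (c). ∎

### 5.4 Proofs for Section 4.2

The proof removes one level at a time. We first bound the contribution of a single cut, then relate it to the change in value.

For $\alpha,\beta\in(0,1)$, write $\bar\alpha=1-\alpha$ and $\bar\beta=1-\beta$. An *$(\alpha,\beta)$-block* is a measurable function $F:[0,\bar\alpha]\times[0,\bar\beta]\to[0,1]$ with integral $\alpha\beta$ and nonincreasing marginals. Its existence forces $\alpha\beta\le\bar\alpha\bar\beta$, that is, $\alpha+\beta\le1$. Define
$$\Phi_\kappa=\iint F(\sigma,\tau)\Big[\Big(\frac{\bar\alpha}2-\sigma\Big)+\kappa\Big(\frac{\bar\beta}2-\tau\Big)\Big]\,d\sigma\,d\tau .$$
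Because the marginals are nonincreasing, $\Phi_\kappa$ is nondecreasing in $\kappa$.

**Lemma 4 (One block).** *For every block and every $\kappa>0$,*
$$\Phi_1\le c_\star,\tag{8}$$
$$24\Phi_\kappa\le3\kappa\alpha\bar\alpha+\bar\alpha^3/\kappa,\tag{9}$$
$$24\Phi_1\le3\bar\beta,\qquad 24\Phi_1+\tfrac34\bar\alpha\beta\le1.16,\qquad 24\Phi_1+\tfrac32\bar\alpha\beta\le1.6.\tag{10}$$

*Proof.* Put $y=\sqrt{\alpha\beta}$. Among $[0,1]$-valued functions of mass $y^2$ on the positive quadrant, $\iint F\cdot(\sigma+\tau)$ is minimized by the indicator of $\{\sigma+\tau\le\sqrt2\,y\}$. Since $\alpha+\beta\ge2y$,
$$\Phi_1\le y^2(1-y)-\tfrac{2\sqrt2}3y^3 .$$
The right side has maximum $c_\star$, attained at $y=6-4\sqrt2$. This proves (8).

Next let $h(\sigma)=\int F\,d\tau$. Since $0\le F\le1$, we have $\int\tau F\,d\tau\ge h^2/2$. Write $h=\alpha\beta/\bar\alpha+h_0$, where $\int h_0=0$. Then
$$\Phi_\kappa\le\frac{\kappa\alpha\beta(\bar\alpha-\beta)}{2\bar\alpha}+\int_0^{\bar\alpha}\Big[\Big(\frac{\bar\alpha}2-\sigma\Big)h_0-\frac\kappa2h_0^2\Big]d\sigma .$$
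Pointwise maximization bounds the integral by $\bar\alpha^3/(24\kappa)$. Completing the square in $\beta$ gives
$$24\Phi_\kappa\le3\kappa\alpha\bar\alpha+\frac{\bar\alpha^3}\kappa-\frac{12\kappa\alpha}{\bar\alpha}\Big(\beta-\frac{\bar\alpha}2\Big)^2,$$
which proves (9).

Apply the last display to the transposed block with $\kappa=1$, and put $z=\beta(\bar\beta/2-\alpha)$. Since $3\beta\bar\beta+\bar\beta^3=1-\beta^3$ and $\beta\bar\beta\le\frac14$,
$$24\Phi_1\le1-\beta^3-48z^2\le3\bar\beta .$$
Also $\bar\alpha\beta=\beta(1+\beta)/2+z$. Maximizing over $z$ gives, for $c>0$,
$$24\Phi_1+c\,\bar\alpha\beta\le1+\frac{c^2}{192}+\Big[\frac c2\beta(1+\beta)-\beta^3\Big].$$
For $c=\frac34$, the bracket equals $\frac5{32}-(\beta-\frac12)^2(\beta+\frac58)$, which is at most $\frac5{32}$. For $c=\frac32$, it equals $0.544+0.03\beta-(\beta-0.8)^2(\beta+0.85)$, which is at most $0.574$. These bounds give (10). ∎

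For $K\ge1$, the *truncation* of a ladder is obtained by deleting $u_{K+1}$, $v_{K+1}$ and $G_K$, and replacing $v_K$ by $0$. It is a ladder with $K-1$ cuts.

**Lemma 5 (Removing a level).** *Let $V'$ be the value of the truncation, and set*
$$\alpha=\frac{u_K}{u_{K+1}},\qquad\beta=\frac{v_K}{v_{K-1}},\qquad\kappa=1-\frac{u_{K-1}}{u_K}.$$
*Then $F(\sigma,\tau)=G_K(u_{K+1}\sigma,v_{K-1}\tau)$ is an $(\alpha,\beta)$-block, and*
$$V\le V'+u_{K+1}v_{K-1}\,\Phi_\kappa .\tag{11}$$
*Moreover, every ladder satisfies*
$$24V\le3\,u_{K+1}(v_0-v_K).\tag{12}$$

*Proof.* The block property follows by rescaling. Only levels $K$ and $K-1$ are affected by truncation. Since $B_K(\tau)=u_{K+1}\tau$, integration by parts gives
$$r_K=\frac1{u_{K+1}}\iint G_K\cdot\Big(\frac{P_K}2-\sigma\Big).\tag{13}$$

Write $A,B,M$ for the quantities of level $K-1$, and let $\Lambda(z)=A^{-1}(M-z)-P_{K-1}/2$. Then $r_{K-1}=-\int_0^{Q_{K-1}}\Lambda(B(\tau))\,d\tau$. Truncation preserves $A$ and $M$ and replaces $B$ by $\tau\mapsto u_K\tau$. Hence
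$$r'_{K-1}=-\frac1{u_K}\int_0^M\Lambda(z)\,dz=-\frac1{u_K}\int_0^{Q_{K-1}}\Lambda(B(\tau))B'(\tau)\,d\tau .$$
Write $B(\tau)=u_K\tau+C(\tau)$, where $C'(\tau)=\int G_K\,d\sigma\ge0$. Concavity of $A$ gives $\Lambda(z)\le P_{K-1}(\frac12-z/M)$. Since $P_{K-1}/u_K=\kappa$,
$$r_{K-1}-r'_{K-1}\le\kappa\int C'(\tau)\Big(\frac12-\frac{u_K\tau+C(\tau)}{M}\Big)d\tau=\frac\kappa{v_{K-1}}\iint G_K\cdot\Big(\frac{Q_{K-1}}2-\tau\Big).$$
The equality uses $M=u_Kv_{K-1}$, $\int C'=u_Kv_K$ and $\int C'C=(u_Kv_K)^2/2$. Adding (13) and rescaling proves (11).

A ladder with no cuts has value zero. By (10) and (11), $24(V-V')\le3u_{K+1}(v_{K-1}-v_K)$. Induction gives (12). ∎

**Proof of Theorem 4.** The value is homogeneous of degree one in the $u_k$, and also in the $v_k$. So we normalize $u_{K+1}=v_0=1$ and use induction on $K$. The case $K=0$ is trivial, and $K=1$ follows from (8) and (11).

Let $K\ge2$. Exchanging $u_k$ with $v_{K+1-k}$, and reversing and transposing the $G_k$, gives a ladder of the same value. We may therefore assume $v_1\le u_K$. Set
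$$\lambda=1-u_K,\qquad v=v_{K-1},\qquad y=v_{K-2},\qquad\kappa=1-\frac{u_{K-1}}{u_K},\qquad t=v\kappa,\qquad W=\frac{V'}{u_K}.$$
Then $v\le1-\lambda$. The induction hypothesis gives $W\le c_\star$, and (11) reads
$$V\le(1-\lambda)W+v\,\Phi_\kappa,\tag{14}$$
where the block has $\bar\alpha=\lambda$.

If $v\le\lambda$, then (8) and (14) give $V\le c_\star$. So assume $\lambda<v$, which implies $\lambda<\frac12$. The last block of the truncation has parameters $(1-\kappa,\,v/y)$, whose sum is at most one. Hence
$$\lambda<v\le v/y\le\kappa .$$
Put $\rho=15/16$, and note that $\rho<24c_\star=0.9419\ldots$

*Case 1: $t\le5/16$.* Let $\kappa'=\max(\kappa,\frac13)$. Then $\lambda\le\kappa'\le3\kappa'^2$ and $v\kappa'\le5/16$. By (9),
$$24v\Phi_\kappa\le v\big(3\kappa'\lambda(1-\lambda)+\lambda^3/\kappa'\big)\le3v\kappa'\lambda\le\rho\lambda .$$
So (14) gives $V\le c_\star$.

*Case 2: $t>5/16$.* We have $y\kappa^2\ge t>0.559^2$. Therefore $\kappa>0.559$, and
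$$1-y\le1-(0.559/\kappa)^2\le3.6\,(\kappa-0.559).\tag{15}$$
Apply (11) to the truncation, and apply (12) to the ladder obtained by truncating twice. This gives
$$24W\le3(1-\kappa)(1-y)+24\,y\,\Phi'_1,$$
where $\Phi'_1$ belongs to a $(1-\kappa,v/y)$-block. For that block, $y\,\bar\alpha\beta=t$. Hence (10) gives
$$24W+\tfrac32t\le3(1-\kappa)(1-y)+1.6\,y\le1.6<\tfrac{13}8,$$
$$24W+\tfrac34t\le1.16+(1-y)(1.84-3\kappa)<\tfrac{75}{64}.$$
To justify the last inequality, note that if the product is positive, (15) bounds it by $10.8(\kappa-0.559)(0.614-\kappa)<0.009$.

Let $d=3t-\rho>0$. The two displays imply
$$24W\le\rho-\max\Big(\frac d4,\ \frac d2-\frac7{32}\Big).$$
This maximum is at least $\lambda d-\frac78\lambda^2$. Indeed, if $d\le\frac78$, the latter expression is at most $2d^2/7\le d/4$. If $d>\frac78$, it is increasing in $\lambda\in[0,\frac12]$ and equals $\frac d2-\frac7{32}$ at $\lambda=\frac12$. Thus
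$$24W+\lambda d\le\rho+\tfrac78\lambda^2 .$$
Finally, (9), (14) and $v\le\kappa$ give
$$\begin{aligned}24V&\le(1-\lambda)(24W+3t\lambda)+\lambda^3\\&\le(1-\lambda)\big(\rho(1+\lambda)+\tfrac78\lambda^2\big)+\lambda^3=\rho-\frac{\lambda^2(1-2\lambda)}{16}\le\rho .\end{aligned}$$
Hence $V<c_\star$ in this case, which completes the induction. ∎

## 6 Discussion and Conclusion

In classification, the consistency of a convex loss is decided at the origin. In pairwise ranking, it is decided on the whole interval of reachable score differences. A kink anywhere in that interval allows points with different likelihood ratios to share an optimal score.

For the hinge loss, the resulting damage is uniformly small. Population RankSVM loses less than four percentage points of AUC on every distribution, and two score levels suffice to attain the worst case. Any procedure whose hinge risk converges to the optimum has limiting AUC regret below eight percentage points.

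**Scope and future directions.** Excess risk is measured against all measurable scoring functions, so for a restricted class it includes approximation error. The constants $c_\star$ and $2c_\star$ are sharp, but we have not optimized the coefficient $8$. Theorem 2 covers every nonnegative convex loss, whereas Theorem 1 evaluates the reachable set only for nonincreasing losses and for those satisfying its derivative condition. We do not have a closed form for the remaining losses. It also remains to determine how particular regularizers break the ties of the hinge, and thus how close their limiting regret can come to $2c_\star$.
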